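# Identifiability of a dissipative knowledge-dynamics model under self-scheduled practice: a boundary between fast and slow return

Claude

*Autonomous unpublished manuscript*

## Abstract

Learners choose when to practise and when to be assessed, and they know more about their own mastery than the log records. We ask what such logs determine in the dissipative model of Kostanian and Beklaryan. Fluctuations are martingales, and the schedule may depend on them in any non-anticipating way.

Suppose that assessments give unbiased scores of mastery, with bounded conditional first moments. If learners return uniformly faster than mastery relaxes under a given parameter, that parameter is compatible with the log exactly when it satisfies explicit moment equations. If they return uniformly more slowly, it is compatible whatever the scores are. For finite-state Markov schedules this classifies every parameter by a tail index $\nu$, with the boundary at $\nu=1$.

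The degeneration also occurs with Brownian noise and any response law. If assessment intensities stay uniformly below the candidate forgetting rates, every transfer matrix reproduces the exact law of a noise-free model's log, once the noise exceeds an explicit multiple of the parameter difference. For $\nu>1$, with an affine link and a rank condition, the minimax error from $N$ learners has order $N^{-\min(1/2,\,1-1/\nu)}$, with an extra factor $\sqrt{\log N}$ at $\nu=2$.

**Keywords:** dissipative systems; structural identifiability; learning dynamics; informative observation times; optional stopping

## 1. Introduction

Educational logs are large, and they are rarely the product of an experiment. Whether they can reveal forgetting rates and prerequisite relations is therefore a central question for mechanistic models of learning.

Kostanian and Beklaryan [1] study this question for a dissipative differential system. For two concepts, they prove identifiability from a continuously observed trajectory that contains rest and isolated practice. They then find that recovery fails on observational data, and argue that a larger sample cannot replace design. They note that their theorem does not imply this failure. Their analysis also treats the schedule as exogenous and sets the stochastic term to zero.

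Together, these two simplifications remove a basic feature of observational data. A learner can react to fluctuations that the analyst cannot see, for example by returning to a topic when it begins to slip or avoiding a quiz until they feel ready. Those who return after a week then need not represent those who are still away. We allow every such rule and determine what the log still says about the parameters.

The answer depends on a competition between two rates. Informally, let $m$ be the mean mastery of those who have not yet returned, and let $r$ be that of those returning now. With acquisition rate $u$, relaxation rate $s$ and return rate $\lambda$,
$$\dot m=u-sm-\lambda(r-m).$$
The log shows $r$ but not $m$. A wrong parameter creates a discrepancy $m-r$, which evolves at the exponential rate $\lambda-s$. If $\lambda<s$, dissipation removes the discrepancy before the learners who carry it come back. If $\lambda>s$, it must eventually appear in the responses.

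**Contributions**

1. For unbiased scores, we characterise the compatible parameters under uniformly fast or uniformly slow return. The classification is complete for finite-state Markov schedules (Theorem 1).
2. For assessment intensities uniformly below the candidate forgetting rates, and sufficiently large Brownian noise, we construct a scheduling rule under which any transfer matrix reproduces the log of a noise-free model (Theorem 2).
3. For an affine link, and under a rank condition, we find the minimax rate. It has a second transition, at $\nu=2$ (Theorem 3).
4. We treat three variants: single logistic responses at a noise-free truth, mastery confined to $[0,1]$, and, locally, finite Markov dynamics whose state is revealed at Poisson times (Propositions 1–3).

Section 2 reviews earlier work and Section 3 defines the model. Sections 4–6 contain the three theorems, and Section 7 the variants. Sections 8 and 9 discuss the results and conclude. Deferred proofs are in the appendices.

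## 2. Related work

### 2.1. Identifiability in student modelling

Identifiability of Bayesian knowledge tracing [2] is examined in [3, 4]. For the continuous-time model, a companion analysis summarised in [1] treats discrete observations, any number of concepts, and confounding with item difficulty in a stationary regime. These results do not address schedules chosen from the hidden state.

Such choice is well documented [5], and data collection is known to bias fitted student models [6]. Recent empirical work warns that learners who meet a skill again are a selected group [7]. We know of no earlier characterisation of the parameters that survive unrestricted selection.

### 2.2. Informative observation times

Self-selected examinations invalidate the usual likelihood in multi-state disease models [8]. One remedy is to model the observation intensity as a function of the state [9, 10]. Martingale assumptions have been used for dropout [11], and minimax rates are available for Gauss–Markov processes with outcome-dependent dropout [12].

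Our estimating equation rests on existing ideas: optional stopping of a rescaled Ornstein–Uhlenbeck process [13], and eigenfunction estimating equations [14]. What we add is the converse. Under fast return these equations are all that the log implies, and under slow return it implies none. The exponent in Theorem 3 is familiar from heavy-tailed mean estimation [15]. Here it arises with binary responses.

### 2.3. Embedding and duality

Killing by local time is a known way to prescribe the position of a stopped Brownian motion [16]. Inverse first-passage problems prescribe the law of the stopping time and solve for a barrier [17]. Lemma 3 prescribes both the curve and the law of the time. Its threshold corresponds to the square-root tail in the classical criterion for uniform integrability [18].

Proposition 2 adapts the duality between bid–ask bounds and martingales [19].

## 3. The self-scheduled model

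### 3.1. State and governing equation

There are $K$ concepts. The recorded input $x_t\in[0,1]^K$ is the saturated practice intensity of [1]. With a single intensity, the gains can be absorbed into the transfer matrix $A$. Fix a concept $i$, drop its index, and write
$$\theta=(A_{i1},\dots,A_{iK},\Lambda),\qquad u_t=\sum_jA_{ij}x_{t,j},\qquad s_t=u_t+\Lambda,$$
where $A_{ij}\ge0$ and $\Lambda>0$. We use the $\ell^1$ norm, so $\Lambda\le s_t\le|\theta|$. Mastery is a càdlàg process satisfying
$$dk_t=\big(u_t(1-k_t)-\Lambda k_t\big)\,dt+dM_t=(u_t-s_tk_t)\,dt+dM_t. \tag{1}$$

Here $M$ is a martingale in a filtration $(\mathcal G_t)$ that contains the state, the log and everything the learner knows. All filtrations satisfy the usual conditions. We require
$$\Big\|\sup_{w\le t}|k_w|\Big\|_{L^p}\le C_p(1+t)\qquad\text{for every }p<\infty. \tag{2}$$
This covers bounded mastery. It also covers the term $M=\sigma W$ of [1] with bounded $k_0$, since integration by parts gives $|k_t|\le|k_0|+1+2\sigma\sup_{w\le t}|W_w|$.

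Define
$$R(a,t)=\exp\int_a^ts_w\,dw,\qquad I(a,t)=\int_a^tR(a,w)u_w\,dw .$$
Then $0\le I\le R-1$. Under (2), equation (1) says exactly that $R(0,t)k_t-I(0,t)$ is a martingale.

### 3.2. Observation model

The concept is assessed at $\mathcal G$-stopping times $T_1<T_2<\cdots$. These are positive, have no finite accumulation point, and may be infinite from some index on. Put $T_0=0$. The *log* consists of the input, the assessment times and responses of all concepts, and any recorded covariates. It generates a filtration $\mathcal F_t\subset\mathcal G_t$.

An assessment yields a recorded *score* $Z_n$ such that, on $\{T_n<\infty\}$,
$$E[Z_n-k_{T_n}\mid\mathcal G_{T_n-}]=0,\qquad E\big[|Z_n-k_{T_n}|\mid\mathcal G_{T_n-}\big]\le C. \tag{3}$$

**Affine link.** Suppose a binary response $Y_n$ succeeds with probability $g+(1-g-g')k_{T_n}$, with known guess and slip probabilities $g,g'$ and $g+g'<1$. Take $Z_n=(Y_n-g)/(1-g-g')$.

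**Logistic link.** Suppose the success probability $p$ has logit $\beta(k-\frac12)-\delta$, with $\beta>0$ and $\delta$ known. Ask independent items at fixed mastery until both outcomes have occurred. If the opening run has length $m$, record $\sum_{j\le m}1/j$, with a minus sign for a run of errors. This has mean $\sum_j(p^j-(1-p)^j)/j=\operatorname{logit}p$ and bounded variance, by the inverse-sampling estimate of $\log p$ [20]. An affine change turns it into a score. Section 7.1 treats a single logistic response.

### 3.3. Interpretation and its limits

The schedule may depend on past responses, on hidden traits and on the whole past of $k$. Only anticipation of future fluctuations is excluded. The law of $M$ is unknown. As in the stochastic equation of [1], fluctuations may carry $k$ outside $[0,1]$; Section 7.2 imposes that constraint.

## 4. Structural identifiability

### 4.1. Setting and definition

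**Definition 1 (Compatibility).** A *population* is a model satisfying (1)–(3). A parameter $\theta$ is *compatible* with a law of the log if some population with parameter $\theta$ produces that law on $[0,\infty)$.

A population is *noise-free* if $M=0$ and $k_0\in[0,1]$ is fixed. A law of the log is *regular* if $E[|Z_n|\mid\mathcal F_{T_n-}]$ is bounded uniformly in $n$. Bounded scores or bounded mastery ensure regularity.

For a candidate $\theta$, put $R_n=R(T_n,T_{n+1})$ and $I_n=I(T_n,T_{n+1})$, and define
$$\psi_n(\theta)=R_nZ_{n+1}-I_n-Z_n .$$
This is the error made by forecasting $Z_{n+1}$ from $Z_n$ with the noise-free equation, multiplied by $R_n$.

### 4.2. Return conditions

For a finite $\mathcal F$-stopping time $\rho$, let $\tau_\rho$ be the first assessment strictly after $\rho$. Set
$$\Gamma_h(\rho)=E\big[R(\rho,\rho+h)\,\mathbf 1\{\tau_\rho>\rho+h\}\mid\mathcal F_\rho\big].$$

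- **(F) Fast return.** For some $h>0$ and $q<1$, we have $\Gamma_h(\rho)\le q$ for all $\rho$.
- **(S) Slow return.** For some $h>0$ and $q>1$, we have $\Gamma_h(\rho)\ge q$ for all $\rho$.

We call $\theta$ *fast* or *slow* accordingly. Both conditions involve only $\theta$ and the law of the log.

A recorded assessment intensity uniformly above $|\theta|$ gives (F). So does any fixed deadline on the gaps. A bounded intensity that is uniformly below $\Lambda$ once a gap exceeds a fixed length gives (S).

In a *Markov schedule*, a recorded irreducible finite chain $S_t$ with generator $Q$ sets the input $x(S_t)$ and the assessment rate $\lambda(S_t)$, where $\lambda\not\equiv0$. The chain and the assessments are Markov relative to $\mathcal F$. The Perron root of
$$Q+\operatorname{diag}(vs-\lambda)$$
is negative at $v=0$ and increases strictly to infinity. Its zero $v=\nu(\theta)$ is the *return index*.

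By the Feynman–Kac formula, $\Gamma_h(\rho)=(e^{h(Q+\operatorname{diag}(s-\lambda))}\mathbf 1)(S_\rho)$. Hence $\theta$ is fast when $\nu>1$ and slow when $\nu<1$.

Let $\chi>0$ be the Perron vector at $v=\nu$. Then $R(\rho,t)^\nu\chi(S_t)\mathbf 1\{\tau_\rho>t\}$ is a martingale. Stopping it when $R$ reaches $y$ gives
$$P\big(R(\rho,\tau_\rho)>y\mid\mathcal F_\rho\big)\asymp y^{-\nu},\qquad y\ge1. \tag{4}$$

### 4.3. Two lemmas

**Lemma 1 (What fast return reveals).** If $\theta$ is fast, then $E[R(\rho,\tau_\rho)^{1+\eta}\mid\mathcal F_\rho]$ is uniformly bounded for some $\eta>0$.

Suppose a population has parameter $\theta^\circ$, that $T_n<\infty$, and that $ER_n^{1+\eta}<\infty$ at $\theta$ for some $\eta>0$. Then
$$E[\psi_n(\theta)\mid\mathcal F_{T_n-}]=(\theta^\circ-\theta)\cdot\Phi_n(\theta), \tag{5}$$
where
$$\Phi_n(\theta)=E\Big[\int_{T_n}^{T_{n+1}}R(T_n,t)\varphi_t\,dt\ \Big|\ \mathcal F_{T_n-}\Big],\qquad \varphi_t=\big((1-k_t)x_t,\,-k_t\big).$$
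Conditional expectations are taken on the events $\{T_n\le t_0\}$, for $t_0<\infty$.

*Proof.* Choose $\eta$ with $q'=qe^{\eta|\theta|h}<1$. Iterating (F) gives
$$E\big[R(\rho,\rho+lh)^{1+\eta};\ \tau_\rho>\rho+lh\mid\mathcal F_\rho\big]\le(q')^l .$$
Summing over $l$ proves the first claim.

By the product rule,
$$R(T_n,t)k_t-I(T_n,t)-(\theta^\circ-\theta)\cdot\int_{T_n}^tR(T_n,w)\varphi_w\,dw$$
is a local $\mathcal G$-martingale after $T_n$. Up to $T_{n+1}$ it is bounded by $CR_n(1+\sup_{w\le T_{n+1}}|k_w|)$.

The gap has an exponential tail, because $R_n\ge e^{\Lambda(T_{n+1}-T_n)}$. Split according to the integer part of the gap and apply (2) with the Cauchy–Schwarz inequality. This shows that the supremum has all moments on $\{T_n\le t_0\}$. By Hölder's inequality the bound is integrable there, so optional stopping applies.

Finally, $R_n$ is $\mathcal G_{T_{n+1}-}$-measurable. Thus (3) allows both mastery values to be replaced by scores. ∎

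**Lemma 2 (What slow return hides).** Let $\theta$ be slow. Let $f$ be $\mathcal F$-progressive and let $y_n$ be $\mathcal F_{T_n}$-measurable, with $|f|,|y_n|\le b$. There is an $\mathcal F$-adapted càdlàg process $e$ such that
$$de=(f-se)\,dt+dM,\qquad e_0=0,\qquad e_{T_n}=y_n\ \ (n\ge1),\qquad |e|\le Cb,$$
where $M$ is an $\mathcal F$-martingale. The constant $C$ depends only on $h$, $q$ and $|\theta|$.

*Proof.* Start at $\rho=0$. Given $e_\rho$, put $\rho'=\tau_\rho\wedge(\rho+h)$. If $\rho'=T_n$, prescribe $e_{\rho'}=y_n$. On $\{\tau_\rho>\rho+h\}$, prescribe an $\mathcal F_\rho$-measurable value $e_{\rho'}=\zeta$. Choose $\zeta$ so that
$$X=R(\rho,\rho')e_{\rho'}-\int_\rho^{\rho'}R(\rho,w)f_w\,dw$$
has conditional mean $e_\rho$ given $\mathcal F_\rho$.

The coefficient of $\zeta$ in this equation is $\Gamma_h(\rho)\ge q$. Therefore
$$|\zeta|\le(|e_\rho|+C_1b)/q,\qquad C_1=(1+h)e^{|\theta|h}.$$
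For $t\in[\rho,\rho']$, define $e$ by
$$R(\rho,t)e_t=E[X\mid\mathcal F_t]+\int_\rho^tR(\rho,w)f_w\,dw,$$
and repeat from $\rho'$.

The successive times tend to infinity. By induction, the values at those times are at most $b\max\{1,C_1/(q-1)\}$ in modulus. The last display bounds $e$ in between and gives the required equation. ∎

### 4.4. The identifiability theorem

**Theorem 1 (Classification of compatible parameters).** Let the law of the log be regular.

(a) A fast $\theta$ is compatible if and only if
$$E[\psi_n(\theta)\mid\mathcal F_{T_n-}]=0\qquad\text{for all }n\ge1. \tag{6}$$

(b) Every slow $\theta$ is compatible, whatever the scores are.

(c) For a Markov schedule, $\theta$ is compatible if and only if either $\nu(\theta)\le1$, or $\nu(\theta)>1$ and (6) holds.

(d) Suppose the log comes from a noise-free population $(\theta^\circ,k^\circ)$, and $\theta$ is slow. The population in (b) can be chosen with $|k-k^\circ|\le C|\theta-\theta^\circ|$ at all times and $k=k^\circ$ at every assessment. It therefore reproduces the log under any response law, with or without a score.

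*Proof.* Put $r_n=E[Z_n\mid\mathcal F_{T_n-}]$. All constructions take place on the probability space of the log, with $\mathcal G=\mathcal F$. They leave its law unchanged and can be carried out for all concepts at once.

*Step 1 (fast return).* Necessity is Lemma 1 with $\theta^\circ=\theta$. For sufficiency, define on $[T_n,T_{n+1})$, for $n\ge0$,
$$k_t=E\big[R(t,T_{n+1})r_{n+1}-I(t,T_{n+1})\mid\mathcal F_t\big].$$
This process is bounded by Lemma 1. Equation (6) gives $E[k_{T_n}\mid\mathcal F_{T_n-}]=r_n$, so (3) holds.

On the same interval,
$$R(T_n,t)k_t-I(T_n,t)=E[R_nr_{n+1}-I_n\mid\mathcal F_t].$$
At $T_{n+1}$ the two sides differ by $R_n(k_{T_{n+1}}-r_{n+1})$. This difference has mean zero given $\mathcal F_{T_{n+1}-}$, so adding it as a jump preserves the martingale property. Thus $R(0,t)k_t-I(0,t)$ is a local martingale that is bounded on bounded intervals, and (1) holds.

*Step 2 (slow return).* Apply Lemma 2 with $f=u$ and $y_n=r_n$, and take $k=e$.

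*Step 3 (the critical index).* Only $\nu=1$ remains for (c). In the proof of Lemma 2, prescribe $\zeta\chi(S_{\rho'})$ in place of $\zeta$. The coefficient of $\zeta$ is then $\chi(S_\rho)$, so $|\zeta|\le|e_\rho|/\chi(S_\rho)+Cb$. Hence $|e_t|\le Cb(1+t)$. This satisfies (2), and Step 2 applies.

*Step 4 (agreement at assessments).* Apply Lemma 2 with $y_n=0$ and $f=(\theta-\theta^\circ)\cdot\varphi^\circ$, where $\varphi^\circ$ is formed from $k^\circ$. Then $|f|\le|\theta-\theta^\circ|$, and $k=k^\circ+e$ satisfies (1) with parameter $\theta$. ∎

### 4.5. Consequences

By (5), a fast alternative $\theta$ survives exactly when $\theta-\theta^\circ$ is orthogonal to every $\Phi_n(\theta)$. These vectors are conditional means taken before the gap begins. Only excitation that is predictable from the log can therefore identify the parameters.

**Announced blocks suffice.** Suppose $0<k<1$. Suppose that, on some $\mathcal F_{T_n-}$-event of positive probability, the next gap is a rest. Suppose likewise that, for each $j$, there is such an event on which the gap contains practice of $j$ and of no other concept. The rest forces $\Lambda=\Lambda^\circ$ in (5), and the other events then force $A_{ij}=A^\circ_{ij}$.

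Thus no other fast parameter is compatible. With a deadline on the gaps, every parameter is fast and identification is global. Learners may choose the blocks and their lengths themselves.

**Occurrence of the same blocks does not suffice.** Take $K\ge2$ and a noise-free population with a fast parameter $\theta^\circ$ whose entries are all positive. Let the schedule be Markov, with non-zero input, and let the concept be assessed in only one state. The other states may supply every excitation pattern of [1].

Every gap after the first assessment starts in the same state, and $k^\circ_{T_{n+1}}=(k^\circ_{T_n}+I_n^\circ)/R_n^\circ$. So the left side of (6) equals $a(\theta)k^\circ_{T_n}+b(\theta)$, where
$$a=E[R_1/R_1^\circ]-1,\qquad b=E[R_1I_1^\circ/R_1^\circ-I_1].$$
By Lemma 1 these functions are smooth near $\theta^\circ$. At $\theta^\circ$, the gradient of $a$ is non-zero and has non-negative entries. By (5), the gradient of $a/2+b$ has entries of both signs. The two gradients are therefore independent.

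The implicit function theorem and Theorem 1(a) now give a $(K-1)$-dimensional manifold of compatible parameters through $\theta^\circ$.

## 5. Degeneration under Brownian fluctuations

The martingale in Lemma 2 is built from the log. We now obtain the degeneration with exactly the Brownian term of [1]. The learner watches their own mastery and asks to be assessed only when it lies on a particular curve.

### 5.1. Stopping on a curve with a prescribed hazard

**Lemma 3.** Let $0<\gamma<1$. Let $c$ be locally Lipschitz on $[0,\infty)$ and let $\ell$ be bounded and measurable, with
$$|c(v)|\le\tfrac13(1-\gamma)\sqrt v,\qquad 0\le\ell(v)\le\frac{\gamma}{2v}.$$
Let $B$ be a Brownian motion from zero, and let $\mathcal E$ be an independent unit exponential variable, known at time zero. There is a stopping time $T\le\infty$ with hazard $\ell$ such that $B_T=c(T)$ whenever $T<\infty$. The event $\{T\le v\}$ depends on $c$ and $\ell$ only through their restrictions to $[0,v]$.

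*Proof.* Put $\bar F(v)=\exp(-\int_0^v\ell)$ and $f=\ell\bar F$. Define
$$p(w,v)=\frac{1}{\sqrt{2\pi(v-w)}}\exp\Big(-\frac{(c(v)-c(w))^2}{2(v-w)}\Big),\qquad \varrho(v)=p(0,v)-\int_0^vp(w,v)f(w)\,dw .$$

*Step 1 (positivity of $\varrho$).* Write $y=w/v$ and $\epsilon=(1-\gamma)/3$. The hypotheses give
$$\frac{p(w,v)}{p(0,v)}\le\frac{e^{c(v)c(w)/v}}{\sqrt{1-y}}\le\frac{1+2\epsilon^2\sqrt y}{\sqrt{1-y}},\qquad \frac{f(w)\,dw}{\bar F(v)}\le\frac\gamma2\,y^{-1-\gamma/2}\,dy .$$
The antiderivative $y^{-1/2}(1-\sqrt{1-y})$ shows that
$$\int_0^1\tfrac12y^{-3/2}\big((1-y)^{-1/2}-1\big)\,dy=1 .$$
Consequently,
$$
\begin{aligned}
1-\frac{\varrho(v)}{p(0,v)\bar F(v)}
&=\int_0^v\Big(\frac{p(w,v)}{p(0,v)}-1\Big)\frac{f(w)}{\bar F(v)}\,dw\\
&\le\gamma+\epsilon^2\int_0^1\frac{y^{-(1+\gamma)/2}}{\sqrt{1-y}}\,dy\\
&\le\gamma+\epsilon^2\Big(\frac2{1-\gamma}+2\Big)\le\gamma+\tfrac49(1-\gamma).
\end{aligned}
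$$
So $\varrho>0$, and $\kappa=f/\varrho$ is locally bounded.

*Step 2 (the rule).* Let $\mathcal L$ be the local time of $B-c$ at zero. Set
$$D_v=\int_0^v\kappa\,d\mathcal L,\qquad T=\inf\{v:D_v\ge\mathcal E\}.$$
The process $D$ is continuous and increases only on $\{B=c\}$, so $B_T=c(T)$. The value $\kappa(v)$ uses $c$ and $\ell$ only up to time $v$.

*Step 3 (its law).* Conditioning on $B$ gives $P(T\le v)=E[1-e^{-D_v}]=ED_{v\wedge T}$. For a motion started at $c(w)$ at time $w$, the occupation formula gives $E\,d\mathcal L_v=p(w,v)\,dv$. By the strong Markov property,
$$P(T\le v)=\int_0^v\kappa(y)p(0,y)\,dy-\int_{[0,v]}P(T\in dw)\int_w^v\kappa(y)p(w,y)\,dy .$$
Thus $T$ has a density $\tilde f$ on $[0,\infty)$, and
$$\tilde f(v)=\kappa(v)\Big(p(0,v)-\int_0^vp(w,v)\tilde f(w)\,dw\Big).$$
By construction, $f$ solves the same equation. On a bounded interval, the difference $d=|f-\tilde f|$ therefore satisfies $d(v)\le C\int_0^v(v-w)^{-1/2}d(w)\,dw$. Integrating against $e^{-zv}$ with $z$ large gives $d=0$. ∎

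### 5.2. Any transfer matrix fits

Consider a noise-free population with parameters $(A^\circ,\Lambda^\circ)$ for all $K$ concepts. Its input and its assessment intensities $\lambda_i(t)$ are bounded predictable functions of earlier assessments, earlier responses and a random plan drawn at time zero. The responses at an assessment follow any law determined by the current mastery of the assessed concept. Let $a_i(t)$ be the time since concept $i$ was last assessed, or since zero.

**Theorem 2 (Exact reproduction of the log).** Let $A\ge0$ be any transfer matrix and let $\Lambda_i>0$. Suppose that, for some $\gamma\in(0,1)$, every $i$ and every history,
$$\lambda_i(t)\le\frac{\gamma\Lambda_i}{1-e^{-2\Lambda_ia_i(t)}},\qquad \sigma_i>\frac{5\,|\theta_i-\theta_i^\circ|}{(1-\gamma)\sqrt{\Lambda_i}}. \tag{7}$$
Then there is a non-anticipating scheduling rule under which (1), with parameters $(A,\Lambda)$ and independent Brownian terms $M_i=\sigma_iW_i$, produces exactly the same law of the whole log. Moreover, $k_i=k_i^\circ$ at every assessment of concept $i$.

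The first condition in (7) holds, in particular, when $\lambda_i\le\gamma\Lambda_i$.

*Proof.* Condition on the plan. Use the input rule of the given population, and compute $k^\circ$ from the evolving log. Start with $k_0=k_0^\circ$.

*Step 1 (one gap along a fixed history).* Fix a concept and a history of the log in which its current gap continues. Measure time from the start of the gap, and write $R_t=R(0,t)$. The difference $e=k-k^\circ$ starts at zero and satisfies
$$R_te_t=\int_0^tR_wf_w\,dw+\sigma\int_0^tR_w\,dW_w,\qquad f=(\theta-\theta^\circ)\cdot\varphi^\circ .$$
Set $V_t=\sigma^2\int_0^tR_w^2\,dw$ and $c(V_t)=-\int_0^tR_wf_w\,dw$. Then $R_te_t=B_{V_t}-c(V_t)$ for a Brownian motion $B$.

Since $s\ge\Lambda$,
$$\Big(\int_0^tR_w\,dw\Big)^2\le\frac2\Lambda\int_0^tR_w^2\,dw,\qquad \frac{V_t'}{2V_t}\ge\frac{\Lambda}{1-e^{-2\Lambda t}} .$$
Together with (7), these bounds show that $c$ and $\ell(V_t)=\lambda(t)/V_t'$ satisfy the hypotheses of Lemma 3. The lemma gives a clock that has hazard $\lambda(t)$ and rings only when $e=0$.

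*Step 2 (all concepts).* Run one such clock for each concept, using $W_i$ and a fresh exponential variable for each gap. Assess a concept when its clock rings. By the last assertion of Lemma 3, this rule is non-anticipating.

We claim the following at each event of the log. Conditionally on the log so far, the random inputs of the current clocks are independent. Each has its original law, conditioned only on that clock not having rung along the recorded history.

The claim holds at time zero. Suppose it holds at one event. Along the continuation with no further event, the ringing times are then independent and have hazards $\lambda_i$, by Step 1. So the next event has the prescribed law.

Conditioning on the time and concept of that event tells us about each other clock only that it has not rung. This preserves independence. The clock that rang starts afresh, by the strong Markov property. Its responses depend only on $k_i=k_i^\circ$, which the log determines. They therefore have the prescribed law and carry no information about the other clocks.

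This proves the claim by induction, and with it the equality of the laws. Bounded intensities exclude explosion. ∎

**Remark (the constant is sharp).** Take no practice, $k_0^\circ>0$, and scored Poisson assessments at rate $\lambda$. Theorem 2 makes every $\Lambda>\lambda$ compatible. Every $\Lambda<\lambda$ is fast, and by (5) it is compatible only if $\Lambda=\Lambda^\circ$.

## 6. Practical identifiability: a second boundary

Under fast return, a wrong parameter cannot be hidden completely. Most of the discrepancy can still be moved into rare long gaps, and this determines the rate of estimation.

We observe $N$ independent learners up to their $L$-th assessment, where $L\ge2$ is fixed and $T_L<\infty$. Responses are binary, with the affine link and $g,g'>0$. Let $\Theta$ be a compact box of parameters with non-empty interior and upper corner $\bar\theta$. Fix bounded, $\mathcal F_{T_n-}$-measurable vectors $w_n$ that depend only on the schedule, and put
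$$\Psi_P(\theta)=E_P\sum_{n=1}^{L-1}w_n\psi_n(\theta).$$

For $\nu>1$, let $\mathcal P$ consist of the populations $P$ with parameter $\theta_P\in\Theta$ such that, for $1\le n<L$, $y\ge1$ and $\theta\in\Theta$,
$$P\big(R_n(\bar\theta)>y\big)\le C_0y^{-\nu},\qquad |\Psi_P(\theta)|\ge c_0|\theta-\theta_P|. \tag{8}$$
The second inequality is the rank condition. It is a quantitative form of predictable excitation. Define
$$\epsilon_N=\begin{cases}N^{-(1-1/\nu)},&1<\nu<2,\\ (\log N/N)^{1/2},&\nu=2,\\ N^{-1/2},&\nu>2.\end{cases}$$

**Theorem 3 (Minimax rate).**

(a) Let $\hat\theta$ minimise the norm of the empirical version of $\Psi_P$ over $\Theta$. Then $|\hat\theta-\theta_P|=O_P(\epsilon_N)$, uniformly over $\mathcal P$. This estimator does not use $\nu$.

(b) Suppose $\mathcal P$ contains a noise-free population with parameter $\bar\theta$ and a Markov schedule of index $\nu(\bar\theta)=\nu$, for which $|\Psi(\theta)-\Psi(\theta')|\ge2c_0|\theta-\theta'|$ on $\Theta$. Then there is $c>0$ such that, for all large $N$, every estimator of any one coordinate errs by at least $c\epsilon_N$ with probability at least $1/4$ under some $P\in\mathcal P$.

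The proof is in Appendix A. That appendix also shows that the hypothesis of (b) can be met for every $K$ and every $\nu>1$.

For a rest ended by a Poisson return at rate $\lambda$, the tail index of $R$ is $\lambda/\Lambda$. The two boundaries then lie at $\lambda=\Lambda$ and $\lambda=2\Lambda$.

## 7. Three variants of the model

### 7.1. A single logistic response

The experiments in [1] use one response per assessment, with success probability $G(k)=(1+e^{-\beta(k-1/2)+\delta})^{-1}$. No score is then unbiased for all $k$. Theorems 1(d) and 2 apply unchanged. The positive result also survives at a noise-free truth, provided that return is fast enough to offset the curvature of $G$.

**Proposition 1.** Let the log come from a noise-free model $(\theta^\circ,k^\circ)$ with all $T_n$ finite. Suppose the schedule is drawn first, and the responses are then independent with success probabilities $r_n=G(k^\circ_{T_n})$. Put
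$$\Delta=\sup_n\|r_n-\tfrac12\|_\infty+\beta/12 .$$
Consider any self-scheduled solution of (1) with parameter $\theta$, values in $[0,1]$, response law $P(Y_n=1\mid\mathcal G_{T_n-},k_{T_n})=G(k_{T_n})$, and the same law of the log.

If $\Delta\,E[R_n\mid\mathcal F_{T_n-}]\le q<1$ for all $n\ge1$, then $k_{T_n}=k^\circ_{T_n}$ almost surely. Moreover, $(\theta^\circ-\theta)\cdot\Phi_n(\theta)=0$, where $\Phi_n$ is formed from $k^\circ$.

For Poisson assessments it suffices that $\lambda(1-\Delta)>\sup s$. At the slope $\beta=1.4$, close to that fitted in [1], this holds whenever $\lambda\ge2.7\sup s$. The proof is in Appendix B.

### 7.2. Mastery confined to the unit box

A known bound on mastery gives inequalities even under slow return. Write $R_t=R(0,t)$ and $I_t=I(0,t)$. A *test* with horizon $t^*$ consists of finitely many bounded variables of two kinds:

- $\xi_n$, measurable for $\mathcal F_{T_n-}$ and zero on $\{T_n>t^*\}$;
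- $\eta_l$, measurable for $\mathcal F_{t_l}$, where the times $t_l\le t^*$ are deterministic and may repeat.

Its total and its value are
$$U=\sum_n\xi_n+\sum_l\eta_l,\qquad \mathcal V=E\Big[\sum_n\xi_n(R_{T_n}Z_n-I_{T_n})+\sum_l(\eta_l^+R_{t_l}-\eta_lI_{t_l})\Big].$$

**Proposition 2.** A regular law of the log is produced by a population with parameter $\theta$ and $0\le k\le1$ if and only if $\mathcal V\ge0$ for every test with $U=0$.

No return condition is needed, so dropout and finite follow-up are covered. The proof is in Appendix C.

### 7.3. State-mediated prerequisites

Let the knowledge state be a finite Markov chain relative to $\mathcal G$. Its states may be sets of mastered concepts, with learning rates that depend on which prerequisites are mastered. Suppose each assessment reveals the state.

**Proposition 3.** Let the log come from an irreducible generator $Q^\circ$, assessed at independent Poisson times of rate $\lambda$. Assume no eigenvalue of $Q^\circ$ has real part $-\lambda$. Let $H$ be the sum of its generalised right eigenspaces for eigenvalues with real part greater than $-\lambda$.

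Let $Q$ be a generator sufficiently close to $Q^\circ$, with the same permitted transitions. Some self-scheduling rule makes $Q$ produce the same law of the log if and only if $Q=Q^\circ$ on $H$.

Locally, then, the log determines exactly the modes that decay more slowly than learners return. The proof is in Appendix D.

## 8. Discussion

**What a control can establish.** The two populations in Theorem 2 give the same distribution to every statistic of the log. This includes predictive accuracy, the empirical forgetting curve and the four controls of [1]. Such controls can expose a faulty estimator. In this regime, however, they cannot confirm a prerequisite graph without an assumption about the schedule or the size of the fluctuations.

**What design must supply.** Excitation patterns may all occur and still leave the parameters undetermined. Announced blocks together with a deadline identify them from unbiased scores, without random assignment. For a fast parameter, (6) is a complete check: no other feature of the log can exclude a parameter that passes it.

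**Limitations.** The positive results assume calibrated responses and parameters shared by all learners. Except in Section 7.3, each assessment concerns one concept. Theorem 1 omits parameters that are neither fast nor slow under a non-Markov schedule. Alternatives far from the truth, or hidden in very rare gaps, may require large fluctuations; Proposition 2 covers the case where these are excluded. We do not claim that the constant in Proposition 1 is sharp. We have analysed no data, and do not claim that self-selection caused the particular correlations reported in [1].

**Future work.** The exact boundary for a single logistic response with bounded mastery remains open. So does the analogue of Proposition 3 when an assessment reveals only part of the state.

## 9. Conclusion

When learners schedule their own assessments, what a log determines depends on how quickly they return relative to the relaxation of mastery. For Markov schedules with unbiased scores, every parameter with $\nu\le1$ fits the log, and a parameter with $\nu>1$ fits exactly when it satisfies (6). With an affine link and a rank condition, the parametric rate requires the stronger inequality $\nu>2$.

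## Appendix A. Proof of Theorem 3

Put $b_N=N\epsilon_N$. If $P(R>y)\asymp y^{-\nu}$ for $y\ge1$, integration of the tail gives
$$E\min(R/b_N,1)^2\asymp1/N. \tag{9}$$
An upper bound on the tail alone gives the upper bound in (9). Also $Nb_N^{-\nu}\le1$ for large $N$.

### A.1. Upper bound

Write $\bar R_n=R_n(\bar\theta)$. The $n$-th gap is at most $C\log\bar R_n$. Hence $\sum_nw_n\psi_n$ and its first two derivatives in $\theta$ are bounded on $\Theta$ by
$$C\sum_n(1+\log\bar R_n)^3\bar R_n .$$
This envelope has a moment of order greater than one that is bounded over $\mathcal P$. Let $\Psi_N$ be the empirical mean. The law of large numbers on a finite net gives $\sup_\Theta\|\nabla\Psi_N-\nabla\Psi_P\|\to0$ in probability, uniformly over $\mathcal P$.

Lemma 1 gives $\Psi_P(\theta_P)=0$. By (8), with probability tending to one,
$$\tfrac12c_0|\hat\theta-\theta_P|\le|\Psi_N(\hat\theta)-\Psi_N(\theta_P)|\le2|\Psi_N(\theta_P)| .$$
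The summands $X$ of $N\Psi_N(\theta_P)$ are independent and centred, with tails $O(y^{-\nu})$. Splitting them at $b_N$ gives
$$N\,E|\Psi_N(\theta_P)|\le C\sqrt{NE\min(|X|,b_N)^2}+2NE\big[|X|;\,|X|>b_N\big]\le Cb_N .$$
This proves (a).

### A.2. Lower bound

Keep the given Markov schedule and initial state, and let $(\mathcal S_t)$ be the filtration of the schedule. Fix a small $\eta>0$. Let $P_0$ be the noise-free population whose parameter $\theta_0$ is $\bar\theta$ with the chosen coordinate lowered by $\eta\epsilon_N$. Denote its mastery by $k^0$.

We construct $P_1$ with parameter $\bar\theta$ and mastery $k^0+e$. All factors $R$ below use $\bar\theta$. Put $f=(\bar\theta-\theta_0)\cdot\varphi^0$ and $J_n=\min(R_n/b_N,1)$. For $0\le n<L$, set
$$\zeta_n=\frac{E\big[\int_{T_n}^{T_{n+1}}R(T_n,t)f_t\,dt\mid\mathcal S_{T_n}\big]}{E[R_nJ_n\mid\mathcal S_{T_n}]},\qquad e_0=0,\qquad e_{T_{n+1}}=\frac{e_{T_n}}{E[R_n\mid\mathcal S_{T_n}]}+\zeta_nJ_n .$$
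The numerator of $\zeta_n$ is $O(\eta\epsilon_N)$. Since $R_nJ_n\ge b_NJ_n^2$, equations (4) and (9) bound its denominator below by $c\epsilon_N$. Thus
$$|\zeta_n|\le C\eta,\qquad |e_{T_n}|\le C\eta,\qquad Ee_{T_n}^2\le C\eta^2/N .$$

For $t\in[T_n,T_{n+1}]$, define
$$e_t=E\Big[R(t,T_{n+1})e_{T_{n+1}}-\int_t^{T_{n+1}}R(t,w)f_w\,dw\ \Big|\ \mathcal S_t\Big].$$
The choice of $\zeta_n$ makes this agree with the prescribed value at $T_n$. After $T_L$, continue without noise. The process $k^0+e$ is bounded and satisfies (1) at $\bar\theta$. Draw the responses independently given the schedule; this preserves the martingale property.

For small $\eta$, all response probabilities stay away from 0 and 1. The Kullback–Leibler divergence between the two samples is therefore at most $CN\sum_nEe_{T_n}^2\le C\eta^2$.

It remains to check that both populations belong to $\mathcal P$. Their schedule is unchanged, so the tail bound holds. Their mastery at assessments converges boundedly in probability to that of the given population. By the envelope of A.1, the gradients of their moment functions converge uniformly as well. Each moment function vanishes at its own parameter, so (8) holds for large $N$.

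Choose $\eta$ so that the two samples are within total variation $1/2$. Le Cam's two-point argument proves (b). ∎

### A.3. An example satisfying the hypothesis

Take $K+1$ schedule states: rest, and isolated practice of each concept. Start uniformly, and switch between any two states at a small rate. Set $\lambda=\nu s$ at $\bar\theta$, so that $P(\bar R_1>y)=y^{-\nu}$. Let $k_0=1/2$ and $L=2$, and let $w_1$ be the indicator vector of $S_{T_1-}$.

By (5), the Jacobian of $\Psi$ at $\bar\theta$ is $-E[w_1\Phi_1^\top]$. With no switching, it is triangular with non-zero diagonal, after reordering. By uniform integrability it remains invertible for a small switching rate. The hypothesis of (b) follows for a small box $\Theta$ and a small $c_0$.

## Appendix B. Proof of Proposition 1

Work in the alternative model, and write $\mathcal H_n=\mathcal F_{T_n-}$. Put
$$d_n=\beta(k_{T_n}-k^\circ_{T_n}),\qquad \pi_n=\frac{G(k_{T_n})-r_n}{r_n(1-r_n)},\qquad \xi_n=\frac{Y_n-r_n}{r_n(1-r_n)} .$$
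Equality of the laws gives $E[\pi_n\mid\mathcal H_n]=0$. It also makes $\xi_n$ conditionally independent of the schedule given $\mathcal H_n$, with conditional mean 0 and conditional absolute mean 2.

Define
$$v_n=E[\xi_nd_n\mid\mathcal H_n]=E[\pi_nd_n\mid\mathcal H_n],\qquad v^*=\sup_n\|v_n\|_\infty<\infty .$$
The product $\pi_nd_n$ is positive unless $d_n=0$. We show that $v^*=0$.

Since $k$ is bounded and $ER_n<\infty$, optional stopping gives
$$E[R_nk_{T_{n+1}}-I_n-k_{T_n}\mid\mathcal G_{T_n}]=0. \tag{10}$$
The same expression with $k^\circ$ is a function of the schedule, so it is conditionally orthogonal to $\xi_n$. Multiplying by $\xi_n$ and subtracting yields
$$v_n=E\big[\xi_nR_n\,E[d_{n+1}\mid\mathcal H_{n+1}]\ \big|\ \mathcal H_n\big]. \tag{11}$$

For the logistic function, $1/\pi=r+1/(e^d-1)$ when $d\ne0$. The partial-fraction expansion of $1/(e^d-1)$ then gives, for all $d$,
$$d=\pi+\omega\,\pi d,\qquad \omega=r-\tfrac12+\sum_{j\ge1}\frac{2d}{d^2+(2j\boldsymbol\pi)^2},$$
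where $\boldsymbol\pi$ is the circle constant. The series has the sign of $d$ and modulus at most $|d|/12$. Hence
$$r-\tfrac12-\frac{\beta k^\circ}{12}\le\omega\le r-\tfrac12+\frac{\beta(1-k^\circ)}{12}.$$
The convex hull of this interval and zero has length at most $\Delta$.

It follows that $E[d_{n+1}\mid\mathcal H_{n+1}]=E[\omega_{n+1}\pi_{n+1}d_{n+1}\mid\mathcal H_{n+1}]$ lies in an interval of length at most $\Delta v^*$, whose midpoint is a function of the schedule. That midpoint contributes nothing to (11). Therefore
$$v_n\le\tfrac12\Delta v^*E\big[|\xi_n|R_n\mid\mathcal H_n\big]=\Delta v^*E[R_n\mid\mathcal H_n]\le qv^* .$$
Thus $v^*=0$, and $k_{T_n}=k^\circ_{T_n}$. Substituting $k^\circ$ in (10) and applying the product rule gives $(\theta^\circ-\theta)\cdot\Phi_n(\theta)=0$. ∎

## Appendix C. Proof of Proposition 2

*Necessity.* The process $X_t=R_tk_t-I_t$ is a martingale, and $\eta k\le\eta^+$. Optional stopping and (3) give $E[UX_{t^*}]\le\mathcal V$ for every test.

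*Sufficiency on a finite horizon.* Fix an integer horizon $m$. Let $\mathcal C$ be the set of $\mathcal F_m$-measurable variables $X$ with $-I_m\le X\le R_m-I_m$. It is convex and weakly compact in $L^2$.

Given any test with this horizon, append $\eta=-U$ at time $m$. The new test has total zero, so the hypothesis gives
$$\mathcal V+\max_{X\in\mathcal C}E[-UX]\ge0 .$$
Each single constraint $E[UX]\le\mathcal V$ thus has a solution in $\mathcal C$.

Suppose finitely many constraints had no common solution. Separation in finite dimensions would then give a non-negative combination of them with no solution. Such a combination is itself the constraint of a test, which is a contradiction. By compactness, some $X^{(m)}\in\mathcal C$ satisfies all the constraints.

Put $X_t^{(m)}=E[X^{(m)}\mid\mathcal F_t]$. Tests with a single $\eta=\pm\mathbf 1_D$, for $D\in\mathcal F_t$, give $-I_t\le X_t^{(m)}\le R_t-I_t$ for $t\le m$. Tests with a single $\pm\xi_n$ of horizon $t^*\le m$ give
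$$E[\xi_nX_{t^*}^{(m)}]=E[\xi_n(R_{T_n}Z_n-I_{T_n})].$$

*Passage to the limit.* Choose a subsequence along which $X_j^{(m)}$ converges weakly for every integer $j$. Interpolate the limits by conditional expectation. This gives a càdlàg martingale $X$ with the same bounds and identities. Then $k=(X+I)/R$ lies in $[0,1]$ and satisfies (1)–(3) with $\mathcal G=\mathcal F$. ∎

## Appendix D. Proof of Proposition 3

Define $H_Q$ from $Q$ in the same way as $H$ from $Q^\circ$. For $Q$ close to $Q^\circ$, the two spaces have equal dimension.

*Necessity.* Let $\xi_t$ be the knowledge state and take $g\in H_Q$. The process $(e^{-tQ}g)(\xi_{T_1+t})$ is a martingale, bounded by $Ce^{(\lambda-\eta)t}$ for some $\eta>0$. Stop it at the next assessment and use the given law of the log. Every state has positive probability at $T_1$, so
$$g=\mathcal Ag,\qquad\text{where}\quad \mathcal Ag=\int_0^\infty\lambda e^{-\lambda t}e^{tQ^\circ}e^{-tQ}g\,dt .$$
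Integration by parts gives $\lambda(\mathcal Ag-g)=Q^\circ\mathcal Ag-\mathcal AQg$. Since $Qg\in H_Q$ too, we obtain $Q^\circ g=Qg$. Hence $H_Q\subset H$, and the spaces are equal by dimension.

*Sufficiency.* If $Q=Q^\circ$ on $H$, then $H_Q=H$. For a gap starting in state $z$, define the row vectors
$$p_t=\delta_ze^{tQ^\circ},\qquad e_t=\int_0^tp_w(Q-Q^\circ)e^{(t-w)(Q+\lambda)}\,dw .$$
The vector $p_w(Q-Q^\circ)$ annihilates $H_Q$. On such vectors $e^{t(Q+\lambda)}$ decays exponentially, uniformly for $Q$ near $Q^\circ$. So $|e_t|\le C\|Q-Q^\circ\|$ for all $t$.

For $t\ge1$, irreducibility bounds the entries of $p_t$ below. For $t\le1$, let $d$ be the graph distance from $z$ to $y$. Then $p_t(y)\ge ct^d$. The coefficient of $t^j$ in $e_t$ is a sum of products of $j$ matrices supported on the diagonal and the permitted transitions. One factor in each product is $Q-Q^\circ$. Hence $|e_t(y)|\le C\|Q-Q^\circ\|t^d$. For $Q$ close enough to $Q^\circ$, it follows that $|e_t(y)|\le p_t(y)/2$ for all $t$ and $y$.

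Let a learner who is in state $y$ at gap age $t$ return at the bounded rate
$$\frac{\lambda p_t(y)}{p_t(y)+e_t(y)} .$$
The vector $\mu_t=e^{-\lambda t}(p_t+e_t)$ satisfies $\mu_0=\delta_z$ and $\dot\mu_t=\mu_tQ-\lambda e^{-\lambda t}p_t$. This is the forward equation of the chain killed at that rate. The gap and the next revealed state therefore have joint density $\lambda e^{-\lambda t}p_t(y)$, as required. Repeat the rule after each assessment. ∎
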